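# Learning the baseline of a hidden community without the logarithmic scan penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the baseline activity of a noisy network on $n$ vertices can be learned when an unknown neighborhood of $k$ vertices is inactive and an adversary controls the active vertices. The graph scan estimator of Langovoy, Gotmare and Jaggi has error of order $\sqrt{\log n/k}$, while an oracle that knows the neighborhood has error of order $1/\sqrt k$. We determine how much of the difference can be recovered when the unknown noise is symmetric. Suppose that the noise has an exponential moment of order $\lambda$ and that active vertices exceed the baseline by at least $\Delta$. On lattices, with $\log k=(\log n)^{\kappa+o(1)}$, the minimax error is
$$k^{-1/2}(\log n)^{\left(\frac12-(2+\kappa)\frac{\lambda\Delta}{\pi}\right)_++o(1)}.$$
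The oracle rate becomes attainable when $\lambda\Delta$ passes $\pi/4$ for communities of polylogarithmic size, and $\pi/6$ for communities of polynomial size. For symmetric bounded or sub-Gaussian noise it is attained on every planar graph once $k\ge C\log n$. On Paley graphs, only a power of $\log\log n$ can be saved, and we find that power.

## 1. Introduction

We investigate the limits of learning a global property of a community whose location in a network is hidden. In the framework of Langovoy, Gotmare and Jaggi (2017), each user is inactive or active. Inactive users share a baseline activity $a$. Active users have higher activities, chosen by an adversary. A crawler reports every activity with an error of unknown distribution, and the learner knows only that the $k$ nearest neighbors of some vertex are inactive.

Those authors estimate $a$ by the smallest neighborhood average. They prove consistency for bounded noise when $k/\log n\to\infty$, and their union bound gives an error of order $\sqrt{\log n/k}$. The factor $\sqrt{\log n}$ is the usual cost of searching through $n$ locations. We ask whether a learner who wants only the value of $a$ has to pay it.

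### 1.1. Distinctive features of the results

We assume that the noise is symmetric. It remains unknown, and it may be discrete or unbounded. Without symmetry, the full logarithmic factor is unavoidable under our tail condition (Proposition 3).

A scan is badly misled only when many neighborhoods look inactive. If $L$ disjoint neighborhoods do, each may hide a fraction of about $\sqrt{\log L/k}$ of active vertices. Together, however, they supply $Lk$ observations, which can be used to correct for the hidden activity. The minimax error is the outcome of this competition.

Our **contributions** are:

- A pooled scan estimator, which attains the oracle rate under light-tailed noise on lattices, trees, planar graphs and all graphs whose neighborhoods have bounded VC dimension (Theorem 1).
- A lower bound for all estimators, which identifies the exponent of $\log n$ and the phase transition (Theorem 2 and Corollary 1).
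- A graph on which almost the whole penalty remains, although half of the network is inactive (Theorem 3).

### 1.2. Related work

The logarithmic scale of moving averages goes back to Erdős and Rényi (1970). For detecting a cluster in a network, the logarithmic cost is known to be necessary (Addario-Berry et al., 2010; Arias-Castro et al., 2011). We use the second moment argument of that literature to hide a neighborhood.

Without a network, baseline estimation is the problem of estimating a minimum effect or a null mean. Carpentier et al. (2021) and Kotekal and Gao (2024) find the minimax rates for Gaussian noise, and Diakonikolas et al. (2026) treat a general known noise law. Constructing priors by duality and matching characteristic functions on an interval are ideas from this line of work. In our problem the noise law is unknown, and both the sample and its contamination are produced by a search.

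Unknown symmetric noise can be eliminated because its characteristic function is real. This is used by Butucea and Vandekerkhove (2014) for mixtures and by Delaigle and Hall (2016) for deconvolution. Our rounds of selection recall median elimination for bandits (Even-Dar et al., 2006), although here no vertex can be observed twice. We know of no earlier result that removes the scan penalty in this setting or determines its exponent.

Section 2 gives the model and Section 3 the estimator. Section 4 states the results, and Section 5 discusses computation and scope. All proofs are in the Appendix.

## 2. Formulation: model and adversary

Let $G=(V,E)$ be a known connected graph with $n\ge2$ vertices. Fix $\lambda,\Delta>0$ and $B>1$. We observe
$$X_v=A_v+\varepsilon_v,\qquad v\in V.$$
The $\varepsilon_v$ are independent, with a common unknown law in
$$\mathcal F=\Big\{F\text{ symmetric about }0:\ \int e^{\lambda|x|}\,dF(x)\le B\Big\}.$$
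A vertex is *inactive* if $A_v=a$. All other vertices are *active* and satisfy $A_v\ge a+\Delta$.

The *full $k$-neighborhood* of $v$ is the smallest ball centered at $v$ with at least $k$ vertices.

**Assumption 1.** Some full $k$-neighborhood consists of inactive vertices.

### 2.1. The adversary and the minimax error

As in Section 2.1 of Langovoy et al. (2017), the adversary knows the graph, the estimator and the outcomes of any coin tosses, but does not see the noise.

Fix $\alpha\in(0,1/4]$. The *minimax error* $\mathcal R(G,k)$ is the infimum of all $r$ for which some deterministic estimator satisfies
$$P(|\widehat a-a|>r)\le\alpha$$
for every $a\in\mathbb R$, every $F\in\mathcal F$ and all activities obeying Assumption 1.

Constants $c,C>0$ may change from line to line. They depend on $\lambda,\Delta,B,\alpha$, and on the parameters $\beta,\gamma$ where these occur. The constants $C_0,C_1,C_*,p_0$ depend only on the first four. For a signed measure or integrable function $\nu$, we write $\varphi_\nu(t)=\int e^{itx}\,d\nu(x)$. Total variation norms are denoted by $\|\cdot\|_1$, and $\delta_x$ is the point mass at $x$.

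## 3. Pooled $k$-NN scan estimators

Fix an ordering of $V$. Let $K(v)$ consist of the $k$ vertices closest to $v$, with ties broken by this ordering. Under Assumption 1, some member of $\mathcal K=\{K(v):v\in V\}$ is inactive. Let $d\ge1$ be an integer upper bound on the VC dimension of $\mathcal K$.

**Example 1.** Each $K(v)$ is the union of a ball with the intersection of another ball and an initial segment of the ordering. By Sauer's lemma, $d$ can therefore be taken bounded whenever balls have bounded VC dimension. This holds for boxes in a lattice of fixed dimension, where balls are intersections of boundedly many half-spaces. It also holds for graphs with no $K_t$ minor, whose balls have VC dimension at most $t-1$ (Chepoi et al., 2007; Bousquet and Thomassé, 2015, Theorem 4). In any graph one may take $d=\lceil\log_2n\rceil$.

The estimator looks for a large set of vertices that is nearly inactive in the following sense.

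**Definition 1.** For $0<p<1$, a probability measure $\mu$ on $\{0\}\cup[\Delta,\infty)$ is *$p$-clean* if
$$\int_{[\Delta,\infty)}\min\{e^{\lambda x/2},p^{-1/2}\}\,d\mu(x)\le p.$$

Let $J$ be the least positive integer with $2^J\ge\log n$, and let $L_j=\exp(2^j)$. For $1\le j\le J$ put
$$q_j=\frac{\alpha}{100\min(j,J+1-j)^2},\qquad \tau_j=C_0q_j^{-3/2}\sqrt{\frac{d2^j}{k}},\qquad p_j=\frac{C_1\tau_j}{q_j},$$
where $C_0,C_1\ge1$. Then $\sum_jq_j\le\alpha/30$ and
$$p_j\le Cj^5\sqrt{d2^j/k},\qquad p_j\le C\sqrt{d\log n/k}.\tag{1}$$
Characteristic functions are compared in the norm $\|\phi\|^2=\int_0^\infty|\phi(t)|^2e^{-t}\,dt$.

**Algorithm 1.** Set $U_J=V$ and run Phases 1 and 2 for $j=J,J-1,\dots,1$.

1. *Scan.* Put each vertex of $U_j$ into $S_j$ independently with probability $q_j$. For each set $Q=K\cap U_j$ with $K\in\mathcal K$ and $|Q|\ge k/2$, compute
$$M(Q)=\frac1{q_j|Q|}\sum_{v\in Q\cap S_j}e^{\lambda X_v/2}.$$
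Retain the sets whose score is at most $1+4\tau_j$ times the smallest score.

2. *Pool.* Start with $U_{j-1}=\varnothing$. Go through the retained sets, adding $Q\setminus S_j$ whenever this brings at least $q_jk$ new vertices. If $|U_{j-1}|>L_{j-1}k$ or $j=1$, set $U=U_{j-1}$ and leave the loop.

3. *Fit.* Over $a'\in\mathbb R$, $F'\in\mathcal F$ and $p_j$-clean $\mu'$, minimize
$$\Big\|\frac1{|U|}\sum_{v\in U}e^{itX_v}-e^{ia't}\varphi_{F'}(t)\varphi_{\mu'}(t)\Big\|$$
to within $|U|^{-1/2}$, and output $a'$. If $U$ is empty, output $0$.

The fit is made over a countable dense family, so the output is measurable.

**Definition 2.** The *pooled scan estimator* is a median of the output of Algorithm 1 over its coin tosses, with the data held fixed.

This estimator is deterministic, so foreseeing coin tosses does not help the adversary.

## 4. Minimax rates of baseline estimators

Two nonasymptotic statements underlie the upper bounds. The first says that a pool can be more contaminated only if it is much larger.

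**Proposition 1.** There are $C_0,C_1,C_*$ such that the following holds when $k\ge C_*d\log n$. With probability at least $1-\alpha/4$, the loop ends in a round $j$ for which $|U|\ge L_{j-1}k/6$ and the empirical law of $(A_v-a)_{v\in U}$ is $p_j$-clean.

The second says how well a large clean pool determines the baseline.

**Proposition 2.** There is $p_0\in(0,1/e)$ with the following property. Let $0<\beta<\lambda\Delta/\pi$, $p\le p_0$ and $\ell\ge1$, and put $\ell_*=\min\{\ell,\log(1/p)\}$. If $F,F'\in\mathcal F$, the measures $\mu,\mu'$ are $p$-clean, and
$$\|e^{iat}\varphi_F\varphi_\mu-e^{ia't}\varphi_{F'}\varphi_{\mu'}\|\le pe^{-\ell},$$
then $|a-a'|\le Cp\,(\ell^2\ell_*)^{-\beta}$.

To state the main results, define
$$\Lambda=\log\frac{k}{\log n},\qquad \psi_\beta(n,k)=\frac1{\sqrt k}\max\big\{1,\ (\log n)^{1/2-2\beta}\Lambda^{-\beta}\big\}.$$

**Theorem 1.** Let $0<\beta<\lambda\Delta/\pi$ and $k\ge C_*d\log n$, with $C_*$ large enough. Then
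$$\mathcal R(G,k)\le C\psi_\beta(n,k),$$
where $C$ may also depend on $d$. The bound is attained by the pooled scan estimator.

A class of symmetric laws with a common bound, or a common sub-Gaussian constant, lies in $\mathcal F$ for every $\lambda$ and a suitable $B$. Taking $\lambda>\pi/(4\Delta)$ gives error $O(k^{-1/2})$ for such noise on lattices and planar graphs, for any fixed gap $\Delta>0$.

Call $(G,k)$ *$\gamma$-spacious*, where $\gamma>0$, if $G$ has at least $n^\gamma$ disjoint full $k$-neighborhoods, each of size at most $k/\gamma$.

**Theorem 2.** Let $\beta>\lambda\Delta/\pi$. If $(G,k)$ is $\gamma$-spacious, $k\ge3\log n$ and $n\ge C$, then
$$\mathcal R(G,k)\ge c\,\psi_\beta(n,k).$$

**Corollary 1.** Let $G_n$ be cubic boxes in a lattice of fixed dimension. Suppose that $C_*d\log n\le k\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, and that $\log\log k/\log\log n\to\kappa\in[0,1]$. Then
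$$\mathcal R(G_n,k)=k^{-1/2}(\log n)^{\left(\frac12-(2+\kappa)\frac{\lambda\Delta}{\pi}\right)_++o(1)}.$$
Moreover, $\mathcal R(G_n,k)\asymp k^{-1/2}$ if $\lambda\Delta>\pi/(4+2\kappa)$, and $\sqrt k\,\mathcal R(G_n,k)\to\infty$ if $\lambda\Delta<\pi/(4+2\kappa)$.

Some restriction on the graph is necessary in Theorem 1. For a prime $n\equiv1\pmod4$, the Paley graph joins two residues modulo $n$ when their difference is a nonzero square.

**Theorem 3.** For Paley graphs and $k=(n+1)/2$,
$$\mathcal R(G,k)=\sqrt{\frac{\log n}{k}}\,(\log\log n)^{-3\lambda\Delta/\pi+o(1)}.$$
The upper bound holds for every graph with $k\ge n/2$.

The last statement explains the need for a new estimator, for symmetry, and for logarithmic community size.

**Proposition 3.** Let $(G,k)$ be $\gamma$-spacious and let $n\to\infty$.

(a) With fixed Gaussian noise and no active vertices, the smallest neighborhood average is below $a-c\sqrt{\log n/k}$ with probability tending to one.

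(b) If symmetry in $\mathcal F$ is weakened to mean zero and $k\ge\log n$, the minimax error is eventually at least $c\sqrt{\log n/k}$.

(c) If $k\le c\log n$ for a small enough $c$, then eventually $\mathcal R(G,k)\ge\Delta/2$.

## 5. Computation and scope

Given the neighborhoods, each of the $O(\log\log n)$ rounds takes $O(nk)$ operations. We make no efficiency claim for the fit or for the median in Definition 2. The estimator uses the class parameters $k,d,\lambda,\Delta,B$, and we do not study adaptation to them. At the critical value of $\lambda\Delta$, Corollary 1 determines the error only up to a factor $(\log n)^{o(1)}$.

## Appendix: Proofs

### A.1. Two lemmas

The first lemma is a standard maximal inequality, proved as in Giné and Guillou (2001).

**Lemma 1.** Let $\mathcal Q$ be a family of subsets of $U$, each of size at most $k$, with VC dimension at most $d$. Suppose $|U|\le Lk$ and $L\ge e$. If the variables $Y_v\in[0,H]$ are independent and $\mathbb EY_v^2\le s$, then
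$$\mathbb E\sup_{Q\in\mathcal Q}\Big|\sum_{v\in Q}(Y_v-\mathbb EY_v)\Big|\le C\big(\sqrt{skd\log L}+Hd\log L\big).$$

*Proof.* By symmetrization it suffices to bound $R=\mathbb E\sup_Q|\sum_Q\xi_vY_v|$, where the $\xi_v$ are independent random signs. Put $\Sigma=\sup_Q\sum_QY_v^2$ and $\Sigma'=\sum_UY_v^2$.

Under any probability measure, the indicators of $\mathcal Q$ have $L^2$ covering numbers at most $(2/\epsilon)^{Cd}$ for $0<\epsilon<1$ (Vershynin, 2018, Section 8.3). Given $Y$, Dudley's entropy integral therefore bounds the expectation over the signs by
$$C\sqrt{d\,\Sigma\log(e\Sigma'/\Sigma)}\le C\sqrt{d(\Sigma\log L+\Sigma'/L)}.$$
We have $\mathbb E\Sigma'\le sLk$. Symmetrization and contraction give $\mathbb E\Sigma\le sk+8HR$. Hence $R^2\le Cd(sk+HR)\log L$, which implies the claim. ∎

The second is a Cartan–Remez estimate, close to Lemma B of Nazarov et al. (2003). Its dependence on the width of the strip produces the constant $\pi$ in our results.

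**Lemma 2.** Let $\phi$ be analytic in $|\operatorname{Im}z|<s$, with $|\phi|\le1$ and $|\phi(0)|=e^{-m}$, where $0<m<\infty$. For $T,u>0$ and $\theta=e^{\pi T/(2s)}$,
$$\operatorname{Leb}\{t\in[0,T]:|\phi(t)|\le e^{-u}\}\le Cs\,\theta\exp\Big(-\frac{u}{8m\theta}\Big).$$

*Proof.* The map $r=\tanh(\pi t/(4s))$ sends the strip to the unit disc and $[0,T]$ to $[0,r_0]$, where $1-r_0\ge1/\theta$. On this interval $dt/dr\le4s\theta/\pi$. In the disc, factor $\phi$ into Blaschke factors and a zero-free function bounded by one. We claim that each nonconstant factor $f$ satisfies
$$\int_0^{r_0}\exp\Big(\frac{\log(1/|f(r)|)}{8\theta\log(1/|f(0)|)}\Big)\,dr\le C.\tag{2}$$

For the zero-free factor this follows from Harnack's inequality. For a Blaschke factor with zero $z$ and $1-|z|\le1/(2\theta)$, we have $|r-z|\ge(1-r)/2$. Therefore
$$\log\frac1{|f(r)|}=\frac12\log\Big(1+\frac{(1-|z|^2)(1-r^2)}{|r-z|^2}\Big)\le\frac{8(1-|z|)}{1-r}\le8\theta\log\frac1{|z|}.$$
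For every other zero, $8\theta\log(1/|z|)\ge4$, so the integrand is at most $(2/|r-z|)^{1/4}$. This proves (2).

The exponent in (2) for $\phi$ is a convex combination of the exponents for its factors. By Jensen's inequality, (2) holds for $\phi$. Markov's inequality and the change of variables finish the proof. ∎

### A.2. Proof of Proposition 1

Phases 1 and 2 are invariant under a common shift of the data, so assume $a=0$. We choose $C_*$ last, large enough that $\tau_j\le p_j\le1/2$ by (1). Let $K_0\in\mathcal K$ be inactive. Put $Z_v=e^{\lambda\varepsilon_v/2}$ and $m=\mathbb EZ_v$. Then $\mathbb EZ_v^2\le B$ and $1\le m\le\sqrt B$.

Consider round $j$ and condition on the earlier rounds. We have $|U_j|\le L_jk$, and no observation in $U_j$ has been used. Drop the index from $S_j,q_j,\tau_j,p_j$. Set $Q_0=K_0\cap U_j$ and define the cost
$$c_v=\min\{e^{\lambda A_v/2},p^{-1/2}\}\,\mathbf 1\{v\text{ is active}\}.$$
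For $C_0$ large, each of the following holds with probability at least $1-q$, where $Q$ ranges over all traces $K\cap U_j$:
$$\sum_{v\in Q_0\cap S}Z_v\le q\,(m|Q_0|+\tau k/2),\tag{3}$$
$$\sum_{v\in Q\cap S}Z_v\ge q\,(m|Q|-\tau k/2)\quad\text{for all }Q,\tag{4}$$
$$\sum_{v\in Q\cap S}c_v\mathbf 1\{\varepsilon_v\ge0\}\ge\frac q4\sum_{v\in Q}c_v-q\tau k\quad\text{for all }Q.\tag{5}$$

Statement (3) follows from Chebyshev's inequality, since the variance is at most $qBk$.

For (4), apply Lemma 1 to $\mathbf 1\{v\in S\}\min(Z_v,H)$ with $H=\sqrt{qk/(d2^j)}$. Truncation lowers the mean of each sum by at most $qkB/H$. Thus
$$\mathbb E\sup_Q\Big(qm|Q|-\sum_{Q\cap S}Z_v\Big)_+\le C\sqrt{qkd2^j}.$$
By Markov's inequality, (4) fails with probability at most $2Cq/C_0$.

For (5), note that a variable $Y\in[0,H]$ satisfies $\mathbb Ee^{-Y/H}\le e^{-\mathbb EY/(2H)}$. A sum of independent such variables therefore falls below half its mean by more than $Hx$ with probability at most $e^{-x}$. Take
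$$H=\tau^{-1/2}\ge p^{-1/2},\qquad x=d\log(eL_jk/d)+\log(1/q).$$
By Sauer's lemma, a union bound over traces gives failure probability at most $q$. Since $d2^j\le k$,
$$x/k\le Cq^{-1}(d2^j/k)^{3/4}\le q\tau^{3/2}.$$
Hence $Hx\le q\tau k$. As $P(\varepsilon_v\ge0)\ge1/2$, we obtain (5).

Suppose that (3)–(5) hold and $|Q_0|\ge k/2$. Every score is at least $m-\tau$, and $M(Q_0)\le m+\tau$. Thus $Q_0$ is retained, and every retained score is at most $m+C\tau$. On the other hand,
$$e^{\lambda X_v/2}\ge Z_v+(1-e^{-\lambda\Delta/2})\,c_v\mathbf 1\{\varepsilon_v\ge0\}.$$
Together with (4) and (5), this shows that every retained $Q$ has $\sum_Qc_v\le C_1\tau k$, where $C_1\ge1$ depends only on $\lambda,\Delta,B$. This fixes $C_1$.

Each addition in Phase 2 brings at least $qk$ vertices and cost at most $C_1\tau k$. The average cost on $U_{j-1}$ is therefore at most $p$, which is $p$-cleanness. Since $Q_0$ was retained, we also have
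$$|K_0\cap U_{j-1}|\ge|K_0\cap U_j|-|K_0\cap S_j|-q_jk.\tag{6}$$

By Markov's inequality, $\sum_j|K_0\cap S_j|\le k/4$ with probability at least $1-4\sum_jq_j$. So, outside an event of probability $7\sum_jq_j\le\alpha/4$, this bound holds and (3)–(5) hold in every round that is run. Induction using (6) then shows that every pool contains at least $k/2$ vertices of $K_0$. The final pool is thus $p_j$-clean. Its size exceeds $L_{j-1}k$ if $j>1$, and is at least $k/2\ge L_0k/6$ if $j=1$. ∎

### A.3. Proof of Proposition 2

Assume $\zeta=a-a'\ge0$.

*Step 1: eliminating the noise.* Write $\mu=m_0\delta_0+\nu$ and $\mu'=m_0'\delta_0+\nu'$, with $\nu,\nu'$ on $[\Delta,\infty)$. For small $p_0$,
$$\frac{\varphi_\mu}{\varphi_{\mu'}}=\frac{m_0}{m_0'}(1+\varphi_\rho),\qquad \rho=\Big(\frac\nu{m_0}-\frac{\nu'}{m_0'}\Big)*\sum_{i\ge0}\Big(-\frac{\nu'}{m_0'}\Big)^{*i}.$$
Split $\nu$ and $\nu'$ according to whether $e^{\lambda x/2}\le p^{-1/2}$. The terms with $i\ge1$ have total variation $O(p^2)$. Hence $\rho=\rho_1+\rho_2$, where both parts are real measures on $[\Delta,\infty)$ and
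$$\int e^{\lambda x/2}\,d|\rho_1|\le Cp,\qquad\|\rho_2\|_1\le Cp^{3/2}.\tag{7}$$
Define
$$h(t)=\sin\zeta t+\int\sin((x+\zeta)t)\,d\rho(x).$$
Divide the difference in the hypothesis by $e^{ia't}\varphi_{\mu'}$, whose modulus is at least $1/2$, and take imaginary parts. Since $\varphi_F$ and $\varphi_{F'}$ are real,
$$\|\varphi_Fh\|\le Cpe^{-\ell}.\tag{8}$$

Uniformly over $\mathcal F$, we have $\varphi_F\ge1/2$ on a fixed interval $[0,t_0]$. Thus $\int_0^{t_0}\sin^2\zeta t\,dt\le Cp^2$, which gives $\zeta\le Cp$ for small $p_0$. This proves the proposition for bounded $\ell$, and it shows that $|h(t)|\le Cp(1+t)$ for $t\ge0$.

Choose $\eta>0$ with $(1-2\eta)\lambda\Delta/\pi>\beta$, and assume from now on that $\ell$ is large. Call a quantity *negligible* if it is at most $C_Np\,\ell^{-N}$ for every $N$.

*Step 2: the observable frequencies.* Put
$$T_1=(1-\eta)\frac{2\lambda}\pi\log\ell.$$
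Apply Lemma 2 to $\varphi_F/B$ with $s=\lambda$. The set $\mathcal E=\{t\in[0,T_1]:|\varphi_F(t)|\le e^{-\ell/4}\}$ has measure at most $C\ell\exp(-c\ell^\eta)$. By (8),
$$\int_{[0,T_1]\setminus\mathcal E}h^2\le Cp^2e^{T_1-3\ell/2}\le p^2e^{-\ell}.\tag{9}$$
Consequently $\int_0^{T_1}|h|$ is negligible.

*Step 3: extending the range.* If $\ell_*\le\ell^\eta$, set $T_2=0$. Otherwise set
$$T_2=(1-\eta)\frac\lambda\pi\log\ell_*,$$
and define $h_1$ like $h$, with $\rho_1$ in place of $\rho$. By (7), $|h-h_1|\le Cpe^{-\ell_*/2}$ on the real line. Also, for a suitable $C$, the function
$$\phi(z)=\frac{h_1(z)}{Cp\,(z+i\lambda)}$$
is analytic and bounded by one in $|\operatorname{Im}z|<\lambda/2$. By (9), $|\phi|\le e^{-\ell_*/3}$ on a subset of $[T_1-1,T_1]$ of measure at least $1/2$.

Take $t_1\in[T_1,T_1+T_2]$ with $|\phi(t_1)|=e^{-m}>0$. Lemma 2, applied to $z\mapsto\phi(t_1-z)$ on $[0,T_2+1]$ with $s=\lambda/2$, gives
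$$1/2\le C\ell_*\exp(-c\ell_*^\eta/m).$$
Hence $m\ge c\ell_*^\eta/\log\ell_*$. Since $\ell_*>\ell^\eta$, the value $|h(t_1)|$ is negligible.

In both cases, with $T=T_1+T_2$, the integral $\int_0^T|h|$ is negligible and
$$e^{-\Delta T}\le(\ell^2\ell_*)^{-(1-2\eta)\lambda\Delta/\pi}.\tag{10}$$
In particular, the average of $|\sin\zeta t|$ over $[0,T]$ is at most $p+\|\rho\|_1$ once $\ell$ is large. This forces $\zeta T\le1$ if $p_0$ is small, independently of $\beta$.

*Step 4: using the gap.* Let $w(t)=I_0(\Delta\sqrt{T^2-t^2})$ be the Kaiser window, where $I_0$ is the modified Bessel function. Then $0<w\le e^{\Delta T}$ on $[0,T]$, and
$$W(x):=\int_0^Tw(t)\cos(xt)\,dt=\frac{\sin(T\sqrt{x^2-\Delta^2})}{\sqrt{x^2-\Delta^2}}$$
(Gradshteyn and Ryzhik, 2007, Section 6.677, continued analytically). Put
$$g(x)=-W'(x)=\int_0^Ttw(t)\sin(xt)\,dt.$$

For $x\ge\Delta$ and $y=T\sqrt{x^2-\Delta^2}$, we have $W'(x)=T^3xy^{-1}(\sin y/y)'$ and $x\le\Delta+y/T$. Thus $|g(x)|\le CT^3$ on $[\Delta,\infty)$. On the other hand, $\zeta T\le1$ gives
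$$g(\zeta)\ge\frac\zeta2\int_0^Tt^2w(t)\,dt=\frac\zeta2\cdot\frac{\Delta T\cosh\Delta T-\sinh\Delta T}{\Delta^3}\ge c\,\zeta e^{\Delta T}.$$
Finally,
$$\int_0^Ttw(t)h(t)\,dt=g(\zeta)+\int g(x+\zeta)\,d\rho(x),$$
so
$$\zeta\le CT\int_0^T|h|+CpT^3e^{-\Delta T}.$$
The claim follows from (10) and $T\le C\log\ell$. ∎

### A.4. The upper bounds

Enlarge $C_*$ so that $\Lambda\ge1$ and all $p_j\le p_0$. Condition on a run of the loop that satisfies Proposition 1, and let $\mu$ be the empirical law appearing there. The observations in $U$ have not been used. Their empirical characteristic function therefore has mean $e^{iat}\varphi_F\varphi_\mu$ and expected squared error at most $1/|U|$.

With conditional probability at least $1-\alpha/4$, the true and fitted characteristic functions are then within
$$5(\alpha|U|)^{-1/2}\le p_je^{-\ell_j},\qquad\ell_j=1+2^{j-2}+\tfrac12\log d.$$
Let $0<\beta'<\lambda\Delta/\pi$. By Proposition 2, with probability at least $1-\alpha/2$, Algorithm 1 has error at most
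$$C\max_j\ p_j\big(\ell_j^2\min\{\ell_j,\log(1/p_j)\}\big)^{-\beta'},\tag{11}$$
where $j$ ranges over the rounds in which the loop can end.

If the median in Definition 2 violates (11), then Algorithm 1 violates it with probability at least $1/2$ given the data. Hence the pooled scan estimator satisfies (11) with probability at least $1-\alpha$.

*Proof of Theorem 1.* Choose $\beta'\in(\beta,\lambda\Delta/\pi)$, so that the factor $j^5$ in (1) is absorbed. By (1), $\log(1/p_j)\ge c\Lambda$ with $c$ depending on $d$. Thus (11) is at most
$$\frac C{\sqrt k}\max_{1\le x\le2\log n}x^{1/2-2\beta}\min(x,\Lambda)^{-\beta}.$$
The function of $x$ is the maximum of two monomials, so it is largest at an endpoint. This gives $C\psi_\beta(n,k)$. ∎

*Upper bound in Theorem 3.* Take $d=\lceil\log_2n\rceil$. Since $L_1k>n$, the loop ends at $j=1$. Here $p_1\asymp\sqrt{\log n/k}$, $\ell_1\asymp\log\log n$, and $\ell_1\le\log(1/p_1)$ for large $n$. So (11) is $O(\sqrt{\log n/k}\,(\log\log n)^{-3\beta'})$ for every $\beta'<\lambda\Delta/\pi$. ∎

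### A.5. Two nearly indistinguishable models

For densities, write $\chi^2(u,g)=\int u^2/g-1$ and $\mathsf H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. The next proposition is the converse of Proposition 2.

**Proposition 4.** Let $\beta>\lambda\Delta/\pi$, let $p$ be small and $\ell$ large, and put $\ell_*=\min\{\ell,\log(1/p)\}$. For $i=0,1$ there are baselines $a_i$, densities $f_i\in\mathcal F$, and probability measures $\mu_i$ on $\{a_i\}\cup[a_i+\Delta,\infty)$ with $\mu_i(\{a_i\})\ge1/2$, such that $u_i=f_i(\cdot-a_i)$ and $g_i=f_i*\mu_i$ satisfy
$$a_0-a_1\ge cp\,(\ell^2\ell_*)^{-\beta},\qquad\chi^2(u_i,g_i)\le Cp^2,\qquad\mathsf H^2(g_0,g_1)\le Cp^2e^{-c\ell}.$$

*Proof.* Fix $\lambda<\lambda_1<\lambda_2<\min\{2\lambda,\pi\beta/\Delta\}$.

*Step 1: two smooth functions.* For $s,\epsilon_1,\epsilon_2>0$, let $\Gamma$ be the even function with
$$\varphi_\Gamma(t)=\exp\big(-\epsilon_1t^2-\epsilon_2(\cosh(\pi t/(2s))-1)\big).$$
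The hyperbolic cosine has nonnegative real part for $|\operatorname{Im}t|\le s$. Shifting the inversion contour to $\operatorname{Im}t=\pm s$ gives $|\Gamma(x)|\le Ce^{-s|x|}$. By dominated convergence on these contours, as $\epsilon_2\to0$ the function $\Gamma$ tends to the $N(0,2\epsilon_1)$ density in the norm $\sup_xe^{s|x|}|\cdot|$.

Let $f$ be a mixture of two centered Laplace densities, one of rate $\lambda_1$ with small weight and one of large rate, such that $\int e^{\lambda|x|}f<B$. Set $f_0=f*\Gamma$ with $s=\lambda_2$, choosing first $\epsilon_1$ and then $\epsilon_2$ small. Then $f_0$ is a symmetric probability density with
$$\int e^{\lambda|x|}f_0<B,\qquad f_0(x)\asymp e^{-\lambda_1|x|},\qquad|f_0'|\le Cf_0.\tag{12}$$
Both $\varphi_{f_0}$ and its derivative are $O(\exp(-ce^{\pi|t|/(2\lambda_2)}))$.

With $C'$ large, put
$$T_1=\frac{2\lambda_2}\pi\log(C'\ell),\qquad T_2=\frac{\lambda_2}\pi\log(C'\ell_*),\qquad T=T_1+T_2.$$
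Cut off $\varphi_{f_0}$ linearly over $T_1-1\le|t|\le T_1$. The inequality $\|u\|_1\le C(\|\varphi_u\|_{L^2}+\|\varphi_u'\|_{L^2})$ gives a decomposition $f_0=f_{\rm lo}+f_{\rm hi}$ with
$$\operatorname{supp}\varphi_{f_{\rm lo}}\subseteq[-T_1,T_1],\qquad\|f_{\rm hi}\|_1+\|f_{\rm hi}'\|_1\le e^{-\ell}.\tag{13}$$

Next let $D=\Gamma/\Gamma(0)$, now with $s=\lambda_2/2$ and $\epsilon_1=\epsilon_2=1$. Obtain $\widetilde D$ by restricting $\varphi_D$ to $[-T_2,T_2]$. Then
$$|D(x)|\le Ce^{-\lambda_2|x|/2},\qquad\|D-\widetilde D\|_\infty\le e^{-2\ell_*}.\tag{14}$$

*Step 2: cancelling the phase of a shift.* Set $\zeta=pe^{-\Delta T}/T$ and $\Delta'=\Delta+\zeta$. Since $\lambda_2\Delta/\pi<\beta$, we have $\zeta\ge cp(\ell^2\ell_*)^{-\beta}$.

Consider the odd functions $g(x)=\int_0^T\sin(tx)\,b(t)\,dt$ with $b$ real and integrable. In the plane slit along $\{x\in\mathbb R:|x|\ge\Delta'\}$, we have $\operatorname{Re}\sqrt{\Delta'^2-z^2}\ge|\operatorname{Im}z|$. Hence $g(z)\exp(-T\sqrt{\Delta'^2-z^2})$ is bounded and analytic there. Bernstein's inequality for band-limited functions, followed by the maximum principle, gives
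$$|g(\zeta)|\le\zeta T\|g\|_\infty\le\zeta Te^{\Delta'T}\sup_{x\ge\Delta'}|g(x)|\le ep\sup_{x\ge\Delta'}|g(x)|.$$
These functions vanish at infinity. The Hahn–Banach and Riesz theorems give a signed measure $\rho_0$ on $[\Delta',\infty)$, with $\|\rho_0\|_1\le ep$, such that $\sigma_0=\delta_\zeta+\rho_0$ annihilates all of them. Thus $\int\sin(tx)\,d\sigma_0(x)=0$ for $|t|\le T$.

The function $\widetilde D$ is a superposition of cosines of frequency at most $T_2$. It follows that
$$\int\sin(tx)\widetilde D(x)\,d\sigma_0(x)=0\qquad(|t|\le T_1).\tag{15}$$

We distinguish two cases.

- In *case A*, $\ell\ge2\log(1/p)$. Put $D_*=\widetilde D$. Then $|D_*|\le|D|+p^2$.
- In *case B*, $\ell<2\log(1/p)$. Put $D_*=D$. Then $\|D_*-\widetilde D\|_\infty\le e^{-\ell}$.

In both cases $D_*(\zeta)\ge1/2$. Normalize $D_*\sigma_0$ to have mass one. The result has the form
$$\sigma=(1+O(p))\,\delta_\zeta*(\delta_0+\rho),$$
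with $\rho$ supported on $[\Delta,\infty)$. By (14), each of the positive and negative parts $\rho_\pm$ is a sum of two positive measures. The first integrates $e^{\lambda_2x/2}$ to $O(p)$. The second has mass $O(p^2)$ and is absent in case B.

*Step 3: the second noise law.* Put $f_*=f_0*\sigma$, and let a check denote reflection about zero. For bounded $b$ and absolutely continuous $u$, the bounds $\zeta\le p$ and $\|\rho_0\|_1\le ep$ give
$$\|u*(b\sigma_0-(b\sigma_0)^\vee)\|_1\le Cp\,\|b\|_\infty(\|u\|_1+\|u'\|_1).$$
Apply this with $(u,b)=(f_{\rm hi},\widetilde D)$ and with $(u,b)=(f_0,D_*-\widetilde D)$. The corresponding term for $(f_{\rm lo},\widetilde D)$ vanishes by (13) and (15). Therefore $\|f_*-f_*^\vee\|_1\le Cpe^{-\ell}$.

For $x\le0\le y$, (12) gives $f_0(x-y)\le Cf_0(x)$. Hence $f_*=(1+O(p))f_0$ uniformly on $(-\infty,0]$. Define $f_1$ as the density proportional to $f_*(-|x|)$. Then
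$$f_1=(1+O(p))f_0\ \text{ uniformly on }\mathbb R,\qquad\|f_1-f_*\|_1\le Cpe^{-\ell}.\tag{16}$$
In particular, $f_1\in\mathcal F$ for small $p$.

*Step 4: the activities.* Put $a_0=\zeta$, $a_1=0$, and
$$\mu_1=(1-\|\rho_-\|_1)\sum_{j\ge0}\rho_-^{*j},\qquad\mu_0=\sigma*\mu_1\ \propto\ \delta_\zeta*\Big(\delta_0+\rho_+*\sum_{j\ge0}\rho_-^{*j}\Big).$$
Both are probability measures with the required supports. After translation by $-a_i$, each has the form $m_0\delta_0+\nu+\nu'$, where $\nu,\nu'\ge0$ and
$$m_0=1-O(p),\qquad\int e^{\lambda_1y/2}\,d\nu(y)\le Cp,\qquad\|\nu'\|_1\le Cp^2.$$
Let $\bar g=m_0f_i+f_i*\nu$. Since $\int f_i(x-y)^2/f_i(x)\,dx\le Ce^{\lambda_1y}$, Minkowski's inequality gives $\int(f_i-\bar g)^2/f_i\le Cp^2$. Consequently
$$\chi^2(u_i,g_i)\le\int\frac{f_i^2}{\bar g}-1=\int\frac{(f_i-\bar g)^2}{\bar g}+\|\nu'\|_1\le Cp^2.$$

*Step 5: the distance between the models.* We have $g_0-g_1=(f_*-f_1)*\mu_1$. In case A, (16) gives
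$$\mathsf H^2(g_0,g_1)\le\|g_0-g_1\|_1\le Cpe^{-\ell}\le Cp^2e^{-\ell/2}.$$
In case B, (12), (16) and $\int e^{\lambda_2y/2}\,d|\rho|\le Cp$ give the pointwise bound $|f_*-f_1|\le Cpe^{-\lambda_2|x|/2}$. By Cauchy–Schwarz,
$$\mathsf H^2(g_0,g_1)\le\int\frac{(g_0-g_1)^2}{g_1}\le\int\frac{(f_*-f_1)^2}{f_1}.$$
On $|x|\le\ell/\lambda_1$, the pointwise bound and (16) bound the last integral by $Cp^2e^{-\ell/2}$. Outside this interval the integrand is at most $Cp^2e^{-(\lambda_2-\lambda_1)|x|}$. The total is at most $Cp^2e^{-c\ell}$. ∎

### A.6. The lower bounds

We use Le Cam's argument. Suppose that two priors on admissible models have baselines $a_0,a_1$, and that the resulting laws of the data are at total variation distance less than $1/2$. Then $\mathcal R(G,k)\ge|a_0-a_1|/2$.

On a $\gamma$-spacious graph, form a prior as follows. Choose one of the disjoint neighborhoods uniformly and make it inactive. Draw all other activities independently from a law $\mu$ on $\{a\}\cup[a+\Delta,\infty)$. Let $u$ and $g$ be the densities of an observation inside and outside the chosen neighborhood, and let $P$ be the law of the data. The likelihood ratio of $P$ to $g^{\otimes n}$ is an average of at least $n^\gamma$ independent variables of mean one. Hence
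$$\chi^2(P,g^{\otimes n})\le n^{-\gamma}\big(1+\chi^2(u,g)\big)^{k/\gamma}.\tag{17}$$

*Proof of Theorem 2.* Apply Proposition 4 with $p=c\sqrt{\log n/k}$ and $\ell=C\log n$. For small $c$, (17) is at most $n^{-\gamma/2}$ in both models. For large $C$, we have $n\mathsf H^2(g_0,g_1)\to0$. The total variation distance between the two laws of the data therefore tends to zero. Since $\ell_*\le C\Lambda$,
$$\mathcal R(G,k)\ge c\,k^{-1/2}(\log n)^{1/2-2\beta}\Lambda^{-\beta}.$$

For the remaining bound $\mathcal R(G,k)\ge ck^{-1/2}$, take Gaussian noise in $\mathcal F$. Give one fixed neighborhood of size at most $k/\gamma$ the baseline $0$ or $c/\sqrt k$, and give every other vertex activity $\Delta+1$. For small $c$, the two laws are at distance less than $1/2$. ∎

*Proof of Corollary 1.* In a box of dimension $r$, full $k$-neighborhoods have size $O(k)$ and radius $O(k^{1/r})$. At least $cn/k$ of them can be chosen disjoint, so both theorems apply. Also $\Lambda=(\log n)^{\kappa+o(1)}$. Let $\beta$ approach $\lambda\Delta/\pi$ from either side. Above the threshold, $\psi_\beta=k^{-1/2}$ eventually for some $\beta<\lambda\Delta/\pi$, which gives the exact order. ∎

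*Lower bound in Theorem 3.* The full $k$-neighborhood of a vertex $z$ is its closed neighborhood. Let $s_z(v)$ be $1$ on that set and $-1$ elsewhere. In terms of the Legendre symbol, $s_z(v)=\left(\frac{v-z}n\right)+\mathbf 1\{v=z\}$. For $z\ne z'$, the standard character sum gives
$$\langle s_z,s_{z'}\rangle=-1+2\Big(\frac{z-z'}n\Big)\le1.$$

Apply Proposition 4 with $p=c\sqrt{\log n/n}$ and $\ell=C\log\log n$. In model $i$, choose $z$ uniformly and make its closed neighborhood inactive. Draw the other activities independently from the probability measure $2\mu_i-\delta_{a_i}$. Given $z$, the observation at $v$ has density $g_i+s_z(v)(u_i-g_i)$.

Write $\chi_i^2=\chi^2(u_i,g_i)\le Cp^2$. The likelihood ratio of the data to $g_i^{\otimes n}$ has second moment
$$\frac1{n^2}\sum_{z,z'}\prod_v\big(1+s_z(v)s_{z'}(v)\chi_i^2\big)\le e^{\chi_i^2}+\frac{e^{n\chi_i^2}}n.$$
This tends to one for small $c$. For large $C$, again $n\mathsf H^2(g_0,g_1)\to0$. Thus
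$$\mathcal R(G,k)\ge c\sqrt{\log n/k}\,(\log\log n)^{-3\beta}$$
for every $\beta>\lambda\Delta/\pi$ and all large $n$. ∎

*Proof of Proposition 3.* In (a), the scan is at most the minimum of $n^\gamma$ independent Gaussian averages, each with variance of order $1/k$. The claim follows from the Gaussian tail.

For (b), take Gaussian noise with $\mathbb Ee^{\lambda|\varepsilon|}<B$, baseline $0$, and $\mu=(1-p)\delta_0+p\delta_\Delta$, where $p=c\sqrt{\log n/k}$. Then $\chi^2(u,g)\le Cp^2$, so (17) tends to zero for small $c$. The law $g^{\otimes n}$ also describes an entirely inactive network with baseline $p\Delta$. Its noise has mean zero and satisfies the moment bound for small $p$.

For (c), use the same noise with $\mu=\delta_\Delta$. Now $\chi^2(u,g)$ is a constant, so (17) tends to zero when $k\le c\log n$. The law $g^{\otimes n}$ describes an entirely inactive network with baseline $\Delta$. ∎
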